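# Network Topology and the Value of Unilateral Altruism in Routing Games with Atomic Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user in a routing game can sometimes lower his own equilibrium cost by committing to care about the costs of the others. Azad and Musacchio measured this gain by the Value of Unilateral Altruism (VoU) and showed that it is unbounded on load balancing networks. We determine the networks on which it is bounded, for atomic splittable users with arbitrary demands and convex, continuously differentiable latencies. When three or more users are allowed, on every directed network either altruism never pays or the VoU is unbounded. For two users with a common source and destination, the worst-case VoU of a network is exactly $1$, $3/2$ or $\infty$. For up to $n\ge3$ users and an altruist who weighs all the others equally, it is $1$, between $(n+1)/2$ and $n$, or $\infty$. In each setting an explicit condition on the graph decides which case holds.

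## I. Introduction

In a routing game with atomic players, each of finitely many users splits a non-negligible demand over the routes of a congested network [3]. The efficiency of the equilibria depends strongly on the network. On parallel links with convex latencies, the Price of Anarchy (PoA) is at most the number of users [5]. On load balancing networks, where users can send traffic to each other's links, it is unbounded [4], [1].

Azad, Altman and El-Azouzi [2] let a user minimize a weighted sum of his own cost and the costs of the others. They observed numerically that his cost can fall as he becomes more cooperative. Azad and Musacchio [1] defined the VoU as the largest factor by which a single user can lower his equilibrium cost in this way. They showed that it is unbounded on a family of load balancing examples whose PoA is also unbounded.

These examples leave open what makes altruism pay. We ask on which networks it can pay at all, and on which networks the gain is limited whatever the latencies are.

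The answer rests on one graph property. We call a network *aligned* if every user passes through a series of bundles of parallel paths, and users who can meet in a bundle have the same choices there. For convex, continuously differentiable latencies and arbitrary demands we prove the following.

- On an aligned network whose bundles have at most two paths, altruism never lowers the altruist's cost below its selfish level.
- On an aligned network with a larger bundle, the worst-case VoU is exactly $3/2$ for two users and is unbounded for three. If the altruist weighs all others equally, the worst case for $n$ users lies between $(n+1)/2$ and $n$.
- On every other network the VoU is unbounded with at most three users, even if the altruist gives all others the same, arbitrarily small weight. Two users suffice if the network has a single source and destination.

In particular, a large VoU does not require a large PoA. With three users on three parallel links, the PoA is at most $3$ and the VoU is unbounded.

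Much of the work on altruism in routing concerns the social cost in non-atomic games [6], [7], whereas our subject is the cost of the altruist himself. Closer to our question, Wan [8] studies what an atomic user on two parallel links gains by dividing himself into smaller users or by moving first. Topological characterizations are known for Braess's paradox [9] and for uniqueness of atomic equilibria [10], [11], and Harks [13] characterizes uniqueness by the class of latencies. Our requirement that shared bundles coincide resembles the block-matching condition of Cole, Lianeas and Nikolova [12]. We borrow three techniques: the comparison of two equilibria from [3], a deviation argument behind the PoA bound of [5], and the construction of latencies from prescribed values and slopes, as in [10], [11].

Section II gives the model and Section III a first example. Section IV compares selfish and altruistic equilibria on parallel links. Sections V and VI treat two users and $n$ users. Section VII contains the classification, and Section VIII concludes. The longer proofs are in the Appendix.

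## II. Basic Definitions and System Model

A *network* $\mathcal N$ is a finite directed multigraph with a nonempty set of *terminal pairs* $(s,t)$, $s\ne t$. A *route* of a pair is a simple directed path from $s$ to $t$, and every pair has one. In a game on $\mathcal N$, each user $i$ has a terminal pair and a demand $r_i>0$, which he splits among its routes. Several users may have the same pair. Let $x^i_e$ be the flow of user $i$ on link $e$, and let $f_e=\sum_i x_e^i$ be the load.

**Latency function.** Each link has a convex, continuously differentiable latency $T_e:[0,\infty)\to[0,\infty)$, which either has a positive derivative everywhere or is identically zero.

**User cost.** The cost of user $i$ is $J_i=\sum_e x^i_eT_e(f_e)$. User 1 is the potential altruist. He minimizes the perceived cost
$$J_1+\sum_{j\ne1}\beta_jJ_j,\qquad 0\le\beta_j<\infty,$$
and every other user minimizes his own cost. User 1 is *selfish* if all $\beta_j$ vanish, and *impartial* if they have a common value $\beta$.

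Unlike [1], we exclude kinks in the latencies, and we exclude an altruist who gives no weight at all to his own cost. Such a user may be indifferent among all his strategies.

### A. Nash equilibrium

Each objective is convex in the user's own flow, so equilibria exist [15]. A profile is an equilibrium exactly when every user sends flow only on routes of least marginal cost. The marginal cost of a link is $T_e+x_e^iT_e'$ for a selfish user, and $T_e+(x_e^1+\sum_j\beta_jx^j_e)T_e'$ for the altruist.

**Definition II.1 (VoU [1]).** The VoU of a game is the least value of $J_1$ at a selfish equilibrium, divided by the infimum of $J_1$ over all weights $(\beta_j)$ and all their equilibria. We set $0/0=1$.

Let $V_n(\mathcal N)$ be the supremum of the VoU over all games on $\mathcal N$ with at most $n$ users. Let $V_n^{\rm imp}(\mathcal N)$ be the same supremum when only impartial weights are allowed. Then $1\le V_n^{\rm imp}\le V_n$ and $V_2^{\rm imp}=V_2$.

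### B. Aligned networks

A *bundle* is a set of paths, called *lanes*, that have the same ends and share no link or inner node. Its *width* is the number of lanes, and it is *wide* if the width is at least two. A *chain* consists of bundles joined in series, and their ends are its *joints*. We take each bundle of width one to be a single link, so the bundles of a chain are uniquely determined. For a terminal pair $\pi$, let $\mathcal N_\pi$ be the union of its routes.

**Definition II.2.** A network is *aligned* if every $\mathcal N_\pi$ is a chain, and every wide bundle of $\mathcal N_\pi$ that shares a link with some $\mathcal N_{\pi'}$ is also a bundle of $\mathcal N_{\pi'}$. Its *width* is the largest width of a bundle.

The load balancing network of [1] is not aligned, since the bundles of its two users overlap without coinciding.

## III. Motivating Example

Throughout, lower-case letters refer to a selfish equilibrium and capitals to an altruistic one. On a given link, $f,F$ are the loads, $\ell,L$ the latencies, and $g,G$ the derivatives of the latency. We write $\Delta f=F-f$, $\Delta\ell=L-\ell$, and so on.

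Our examples use two elementary facts. The second concerns parallel links and the network $\mathcal F$, which has a link $e_0$ from $s$ to $v$, two links $e_1,e_2$ from $v$ to $t$, and a link $e_3$ from $s$ to $t$.

**Lemma III.1.** Let $f\neq F$ be loads and let $\ell,L,g,G>0$. Suppose that $g\Delta f<\Delta\ell<G\Delta f$, or that these three quantities are equal. Then some admissible latency has these values and derivatives at $f$ and $F$.

**Lemma III.2 ([3], [10]).** On parallel links and on $\mathcal F$, with positive latency derivatives, the selfish equilibrium is unique.

**Example.** Users 1 and 2 each have demand $8$ and choose between links $e_1$ and $e_2$. User 3 has demand $z$ and can reach only $e_2$. Fix an impartial weight $\beta>0$ and a small $\eta>0$. By Lemma III.1 there are latencies with the following data.

| Link | Selfish flows of users 1, 2 | $\ell$ | $g$ | Altruistic flows of users 1, 2 | $L$ | $G$ |
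|---|---|---|---|---|---|---|
| $e_1$ | $7,\ 7$ | $\eta$ | $1$ | $8,\ 6+\eta$ | $5\eta/2$ | $\frac{10-15\eta/2}{6+\eta}$ |
| $e_2$ | $1,\ 1$ | $4+\eta$ | $3$ | $0,\ 2-\eta$ | $4-2\eta$ | $3$ |

In the first profile, users 1 and 2 have marginal cost $7+\eta$ on both links, so this is the unique selfish equilibrium. In the second, user 2 has marginal cost $10-5\eta$ on both links. The altruist's concern for user 3 adds $3\beta z$ to his marginal cost on $e_2$, so for large $z$ he avoids that link. His cost falls from more than $4$ to $20\eta$.

The same conclusion holds if the traffic of user 3 passes through both links, because $G<5/3$ on $e_1$ and $G=3$ on $e_2$.

Here altruism lets user 1 commit to occupying the cheap link. An unrestricted commitment would achieve this without user 3, so commitment has unbounded value already for two users on two links. Upper bounds on the VoU must therefore use the particular form of altruistic preferences.

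## IV. Altruism on Parallel Links

Consider parallel links with positive latency derivatives, open to all users. Fix the selfish equilibrium and any altruistic equilibrium. On a given link, let $x,X$ be the flows of user 1, let $y_j,Y_j$ be the flows of user $j\ne1$, and put $y=\sum_jy_j$ and $Y=\sum_jY_j$. The two costs of user 1 are
$$J^{SE}=\sum_e x\ell,\qquad J^{AL}=\sum_e XL.$$

Let $\mu,K$ be the least marginal costs of user 1 in the two equilibria, and let $m_j,M_j$ be those of user $j$. The equilibrium conditions are
$$
\begin{aligned}
xg&=(\mu-\ell)^+, & y_jg&=(m_j-\ell)^+,\\
XG&=\varphi(L)^+, & Y_jG&=(M_j-L)^+,
\end{aligned}\tag{1}
$$
where
$$\psi(z)=K-\sum_j\beta_j(M_j-z)^+,\qquad \varphi(z)=\psi(z)-z .$$
On the links that the altruist uses, $\psi(L)$ is his true marginal cost. It is a concave, nondecreasing function of the latency, and this is what distinguishes altruism from general commitment.

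Let $E^+$ be the set of links with $F>f$, and $E^-$ the set with $F\le f$. By convexity, $G\ge g$ on $E^+$, $G\le g$ on $E^-$, and on every link
$$g\,\Delta f\le\Delta\ell\le G\,\Delta f.\tag{2}$$

**Lemma IV.1.** Suppose that $J^{AL}<J^{SE}$.

(a) If $M_j\ge m_j$, then $\Delta y_j\ge0$ on $E^-$. If $M_j\le m_j$, then $\Delta y_j\le0$ on $E^+$. In both cases $\sum_{E^+}\Delta y_j\le0$.

(b) There is $\theta\in(0,\mu)$ with $\psi(\theta)=\mu$ and $\theta<\max_jM_j$. Some link of $E^+$ has $\Delta x>0$, and every such link has $L>\theta$. Some link of $E^-$ has $\Delta x<0$, and every such link has $L<\theta$ and $L\le\ell<\mu$.

(c) The function $\kappa(z)=\varphi(z)/(\mu-z)$ is nondecreasing on $[0,\theta]$.

(d) On a link of $E^+$ with $\Delta x>0$ and $L<\mu$, we have $\Delta x\le Xu/(\mu-L+u)$, where $u=\psi(L)-\mu>0$.

(e) With $\lambda=\min(L,\mu)$,
$$J^{SE}-J^{AL}\le\sum_e\big[\lambda\,\Delta y-X(L-\mu)^+\big].$$

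By (e), the altruist can gain only if the other users move toward links of higher latency. On two links they cannot.

**Proposition IV.1.** On two parallel links, $J^{SE}\le J^{AL}$ for any number of users and any weights.

*Proof.* Suppose otherwise. By (b), one link lies in $E^+$, the other lies in $E^-$, and the first has the larger $L$. By (a), $\Delta y\le0$ on the first link. Since $\sum_e\Delta y=0$, the right side of (e) is at most zero, a contradiction. $\diamond$

## V. Two User Game

With a third link, the altruist can push the other user toward a slow link that he does not use himself. The gain from this is limited.

**Proposition V.1.** For two users on any number of parallel links, $J^{SE}\le\frac32J^{AL}$.

The proof bounds the sum in Lemma IV.1(e) link by link, after adding suitable multiples of the identities $\sum_e\Delta y=\sum_e\Delta f=0$. The constant is attained in the limit by the case $n=2$ of Proposition VI.1 below.

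One additional link removes the bound.

**Proposition V.2.** Fix $\beta\in(0,\frac12]$. There are two-user games on $\mathcal F$ in which user 1 pays more than $1/3$ at the unique selfish equilibrium, and arbitrarily little at an equilibrium with weight $\beta$.

In these games the altruist moves a very small amount of flow to $e_3$. This sharply lowers the latency derivatives on $e_1$ and $e_2$. The loads of these two links barely change, but the users divide them differently, and the altruist leaves the slower one entirely.

## VI. VoU for $n$ Players

**Proposition VI.1.** Let $n\ge2$. Suppose user 1 gives weight $\beta\in(0,1)$ to user 2 and weight $\beta'\ge0$ to each remaining user. On three parallel links, the supremum of $J^{SE}/J^{AL}$ is at least
$$1+\frac{\beta+(n-2)\beta'}{2}.$$

For $n\ge3$, letting $\beta'\to\infty$ shows that the VoU is unbounded. Letting $\beta'=\beta\to1$ gives the lower bound $(n+1)/2$ for an impartial altruist. The next result shows that this is within a factor of two of the truth.

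**Proposition VI.2.** For $n$ users on any number of parallel links and an impartial altruist, $J^{SE}\le nJ^{AL}$.

The examples behind Propositions V.2 and VI.1 have unequal demands, while those of [1] have equal demands and different sources. Some such asymmetry is necessary for an unbounded gain.

**Proposition VI.3.** On any network, if all $n$ users have the same terminal pair and the same demand, then the VoU is at most $n$.

## VII. General Networks

Two lemmas show that every network that is not aligned contains one of our examples.

**Lemma VII.1.** If $\mathcal N_\pi$ is not a chain, then it has a subgraph with exactly three routes and four links $e_0,\dots,e_3$, such that the routes meet these links in $\{e_0,e_1\}$, $\{e_0,e_2\}$ and $\{e_3\}$.

Now suppose that every $\mathcal N_\pi$ is a chain. A *trap* consists of the following.

- Two routes of a pair $\pi$ that differ only in the lanes $Z_1,Z_2$ of one bundle. Let $U$ be their union.
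- A link $e_2\in Z_2$ that lies on a lane $Z'$ of a bundle $\mathcal B'$ of another pair $\pi'$, such that no other lane of $\mathcal B'$ is contained in $U$.

A trap lets us confine a user of $\pi'$ to $e_2$, as in Section III.

**Lemma VII.2.** If every $\mathcal N_\pi$ is a chain and $\mathcal N$ is not aligned, then $\mathcal N$ has a trap.

**Theorem VII.1.** Let $n\ge3$. The entries for $V_n^{\rm imp}$ and $V_n$ below hold for every network. The entries for $V_2$ hold for every network with a single terminal pair.

| Network | $V_2$ | $V_n^{\rm imp}$ | $V_n$ |
|---|---|---|---|
| aligned, width at most 2 | $1$ | $1$ | $1$ |
| aligned, width at least 3 | $3/2$ | in $[\frac{n+1}2,\ n]$ | $\infty$ |
| not aligned | $\infty$ | $\infty$ | $\infty$ |

In the last row, the gain is unbounded for each fixed impartial weight $\beta\in(0,\frac12]$.

On an aligned network the game splits into games on parallel links, and Sections IV–VI apply. On any other network, the two lemmas embed either Proposition V.2 or the example of Section III.

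## VIII. Concluding Remarks and Perspective

The unbounded gain found in [1] is not special to load balancing networks. With three users it is possible on every network on which altruism can pay at all. Finite worst-case values above one appear when there are only two users, or when the altruist is impartial.

Three questions remain open. First, we have not determined the exact impartial constant for $n\ge3$, though we expect it to be $(n+1)/2$. Second, for two users and several terminal pairs, our proofs do not cover networks in which every $\mathcal N_\pi$ is a chain but the bundles do not match. Third, the VoU measures only the altruist's gain, and we do not claim that the others benefit in our examples. It would be interesting to characterize the networks on which one altruist can help every user by an unbounded factor.

## References

[1] A. P. Azad and J. Musacchio, "Unilateral altruism in network routing games with atomic players," arXiv:1108.1233, 2011.

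[2] A. P. Azad, E. Altman and R. El-Azouzi, "From altruism to non-cooperation in routing games," arXiv:0808.4079, 2008.

[3] A. Orda, R. Rom and N. Shimkin, "Competitive routing in multiuser communication networks," *IEEE/ACM Trans. Networking*, vol. 1, 1993.

[4] H. Kameda and O. Pourtallier, "Paradoxes in distributed decisions on optimal load balancing for networks of homogeneous computers," *J. ACM*, vol. 49, 2002.

[5] T. Harks, "Stackelberg strategies and collusion in network games with splittable flow," *Theory Comput. Syst.*, vol. 48, 2011.

[6] P.-A. Chen and D. Kempe, "Altruism, selfishness, and spite in traffic routing," *Proc. ACM EC*, 2008.

[7] C. Hill and P. N. Brown, "Altruism improves congestion in series-parallel nonatomic congestion games," arXiv:2404.07302, 2024.

[8] C. Wan, "Strategic decentralization in binary choice composite congestion games," arXiv:1506.03479, 2015.

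[9] I. Milchtaich, "Network topology and the efficiency of equilibrium," *Games Econ. Behav.*, vol. 57, 2006.

[10] O. Richman and N. Shimkin, "Topological uniqueness of the Nash equilibrium for selfish routing with atomic users," *Math. Oper. Res.*, vol. 32, 2007.

[11] U. Bhaskar, L. Fleischer, D. Hoy and C.-C. Huang, "On the uniqueness of equilibrium in atomic splittable routing games," *Math. Oper. Res.*, vol. 40, 2015.

[12] R. Cole, T. Lianeas and E. Nikolova, "When does diversity of user preferences improve outcomes in selfish routing?" arXiv:1702.07806, 2017.

[13] T. Harks, "Monotonicity, uniqueness and Frank–Wolfe dynamics in atomic splittable congestion games," arXiv:2607.17684, 2026.

[14] R. Cominetti, J. R. Correa and N. E. Stier-Moses, "The impact of oligopolistic competition in networks," *Oper. Res.*, vol. 57, 2009.

[15] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave $n$-person games," *Econometrica*, vol. 33, 1965.

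## Appendix

### A. Proofs of Lemmas III.1 and III.2

*Lemma III.1.* Between the two loads, choose a continuous nondecreasing derivative with the prescribed end values and with mean $\Delta\ell/\Delta f$. Continue the latency linearly to the right. Continue it to the left by the exponential function with the same value and derivative. $\diamond$

*Lemma III.2.* On parallel links, a user's marginal cost on a route is strictly increasing in his own flow there and nondecreasing in the total flow. On $\mathcal F$, the same holds after subtracting his marginal cost on $e_0$ from all three routes, because the flows on $e_0$ are the demands minus the flows on $e_3$.

Compare two equilibria. A user cannot raise his flow on a route whose total does not fall while lowering it on a route whose total does not rise. The first route was at least as expensive at the margin, and would become strictly more expensive. Hence no user raises his combined flow on the routes whose totals rise, and so there are no such routes. All totals therefore agree, and the same observation shows that all flows agree. $\diamond$

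### B. Proof of Lemma IV.1

(a) The signs follow from (1). The last claim follows from $\sum_e\Delta y_j=0$.

(b) If $E^+$ were empty, all loads would agree. By (1), the flow of each user $j\neq1$ is then determined by his demand, so the equilibria would coincide. Thus $E^+\ne\emptyset$, and (a) gives $\sum_{E^+}\Delta x\ge\sum_{E^+}\Delta f>0$. Hence both kinds of link exist.

On a link of $E^+$ with $\Delta x>0$,
$$\psi(L)=L+XG>\ell+xg\ge\mu.$$
On a link of $E^-$ with $\Delta x<0$,
$$\psi(L)\le L+XG<\ell+xg=\mu.$$
The function $\psi$ is continuous and nondecreasing, and is constant beyond $\max_jM_j$. This gives all the claims except $\theta<\mu$.

If $\theta\ge\mu$, then $\varphi(\theta)\le0$, while $\varphi$ is positive at some point to the right of $\theta$. By concavity, $\varphi\le0$ on $[0,\theta]$. Then $J^{AL}\ge\mu r_1\ge J^{SE}$, contrary to assumption.

(c) For $z<\theta$,
$$1-\kappa(z)=\frac{\mu-\psi(z)}{\theta-z}\cdot\frac{\theta-z}{\mu-z}.$$
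Both factors are nonnegative and nonincreasing, the first by concavity of $\psi$.

(d) Here $XG=\mu-L+u$ and $xG\ge xg\ge\mu-\ell\ge\mu-L$, so $G\Delta x\le u$.

(e) Since $\sum_e\Delta f=0$, it suffices to show on each link that
$$XL-x\ell\ge\mu\Delta f-\lambda\Delta y+X(L-\mu)^+.$$
For $L\ge\mu$, this follows from $x\ell\le x\mu$. For $L<\mu$, (2) gives
$$XL-x\ell=L\Delta x+x\Delta\ell\ge(L+xg)\Delta f-L\Delta y .$$
Finally, $(L+xg-\mu)\Delta f=(L-\min(\ell,\mu))\Delta f\ge0$. $\diamond$

### C. Proof of Proposition V.1

Assume $J^{AL}<J^{SE}$. References (a)–(e) are to Lemma IV.1. Write $m=m_2$, $M=M_2$ and $\delta=M-m$. By (b), $\beta>0$, $\theta<M$, and
$$\varphi(z)=\mu-z+\beta(\min(z,M)-\theta).$$
By (e), it suffices to find constants $c,\gamma$ such that every link satisfies
$$(\lambda-c)\Delta y+\gamma\Delta f\le\tfrac12XL+X(L-\mu)^+.\tag{3}$$

**Case 1: $\delta>0$.** On $E^-$ we have $\Delta y\ge0$ and hence $\Delta x\le\Delta f\le0$. If $\Delta x=0$ there, the left side of (3) vanishes. So on $E^-$ we need only consider links with $\Delta x<0$, which have $L<\theta$ and $L\le\ell<\mu$.

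We first show that $\delta\le\beta\theta$. On one such link, $FG\le fg$ and (1) give
$$\varphi(L)+M-L\le\mu-L+(m-L)^+,$$
that is, $M-\max(m,L)\le\beta(\theta-L)$. If $L\le m$, the claim follows. Otherwise $M-L\le\beta(\theta-L)$, which forces $\beta>1$ and gives $\delta\le M\le\beta\theta$.

Consequently, a link of $E^+$ with $\Delta y>0$ has $L<M$ and
$$G\Delta y\le(M-L)-(m-\ell)\le\beta\theta-\Delta\ell.\tag{4}$$

*Case 1a: $\beta\ge1$ or $M\le\mu$.* Take $c=3\theta/2$ and $\gamma=0$.

If $\Delta y<0$, the link is in $E^+$, with $|\Delta y|\le\Delta x\le X$ and $L>\theta$. Then $c-\lambda\le L/2+(L-\mu)^+$, which gives (3).

It remains to consider links with $\Delta y>0$ and $\lambda>c$. These lie in $E^+$. Put $w=\lambda-\theta$. We have $\varphi(L)\ge\beta w$. This is clear if $L\le\mu$, and if $L>\mu$ it holds because $M>\mu$ and so $\beta\ge1$. By (4),
$$2(\lambda-c)G\Delta y\le(2w-\theta)\beta\theta\le\beta w^2\le XG\,L .$$

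*Case 1b: $\beta<1$ and $M>\mu$.* Take $c=\min(\mu,\mu/2+\theta)$ and $\gamma=c-\mu$.

On the relevant links of $E^-$ we have $\ell<M$, so $yG\le M-\ell$ and $G\Delta y\ge|\Delta\ell|\ge G|\Delta f|$. The left side of (3) is therefore at most $(\lambda+\mu-2c)\Delta y\le0$.

On $E^+$, the left side equals $(c-\lambda)\Delta x-(\mu-\lambda)\Delta f$, which is at most $(c-\lambda)\Delta x$. This can be positive in two ways.

- Suppose $\Delta x>0$ and $\lambda<c$. Then $\theta<L<\mu$, so $c-\lambda\le\mu/2$. In (d) we have $u\le L$, so $\Delta x\le XL/\mu$.
- Suppose $\Delta x<0$ and $\lambda>c$. Then $c=\mu/2+\theta<\mu$, so $L>2\theta$ and $\lambda-c\le L/2$. Also $\ell<\mu$, and (4) gives $G|\Delta x|\le G\Delta y\le\beta(L-\theta)+\mu-L\le XG$.

In both situations $(c-\lambda)\Delta x\le XL/2$.

**Case 2: $\delta\le0$.** On $E^+$ we have $\Delta y\le0$, hence $X\ge\Delta f+|\Delta y|$ and $L>\theta$. A link with $\Delta y>0$ lies in $E^-$ and has $\Delta x<0$, so $L<\theta$ and $\ell<\mu$.

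For a link with $L\le\theta$, put $a=\mu-L$ and $b=m-L$. On $[0,\theta]$, the ratio $(M-z)/(m-z)$ is nonincreasing and $\kappa(z)^+$ is nondecreasing. We can therefore choose $c\in[0,\theta]$ such that
$$\frac Yb\ge\frac Xa\ \text{ if }L<c,\qquad \frac Yb\le\frac Xa\ \text{ if }c<L\le\theta.\tag{5}$$
We will take $\gamma\ge0$. On $E^-$, (3) can then fail only on *low* links, with $L<c$ and $\Delta y<0$, or on *high* links, with $L>c$ and $\Delta y>0$. On these links put $d=|\Delta\ell|/g$, so that $d\le|\Delta f|$ by (2).

On a low link, let
$$\tau=a-XG=\min\big(a,\beta(\theta-L)\big)>0,\qquad\omega=|\delta|/\tau.$$
Since $YG=b-|\delta|$, (5) says that $\omega\le b/a$. Hence
$$\omega\Big(\frac ag-X\Big)-\Big(\frac bg-Y\Big)=(b-\omega a)\Big(\frac1G-\frac1g\Big)\ge0.$$
Here $b/g=y+d$, because $y>0$, and $a/g\le x+d$. Substituting gives
$$(1+\omega)|\Delta y|\le\omega|\Delta f|+(\omega-1)d.$$
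Treating $\omega\le1$ and $\omega>1$ separately, we obtain
$$|\Delta y|\le\omega|\Delta f|\quad\text{and}\quad|\Delta y|\le\max\big(\tfrac12,\omega-\tfrac12\big)|\Delta f|.\tag{6}$$

*Case 2a: $m\le\mu$.* Take $\gamma=\theta/2$. On $E^+$, (3) follows from $\lambda>c$ and $\gamma\Delta f\le XL/2$. On a low link, $\omega\le1$ and (6) gives (3).

On a high link, (5) gives $Y\le X$. It also gives
$$Y\le\frac{bF}{a+b}\le\frac bg\le y+d,$$
because $F\le f\le(a+b)/g$. Thus $\Delta y\le\min(X,|\Delta f|)$, and $(L-c)\Delta y\le XL/2+\gamma|\Delta f|$.

*Case 2b: $m>\mu$.* The function $\sigma(z)=(m-z)/(m+\mu-2z)$ is increasing on $[0,\mu)$. A high link would have $Y\le\sigma(L)F\le\sigma(\ell)f=y$, so there are none.

Let $\gamma$ be the maximum of $(c-L)|\Delta y|/|\Delta f|$ over the low links, or zero if there are none. It is well defined by (6), and (3) holds on $E^-$. We claim that
$$\gamma\le m-\mu/2\quad\text{and}\quad\gamma\le\max(\theta,|\delta|/\beta).\tag{7}$$
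The first bound follows from (6), since $c-L\le a$ and $a(b/a-\frac12)\le m-\mu/2$. For the second, a low link with $X=0$ has $|\Delta y|\le|\Delta f|$. A low link with $X>0$ has $\tau=\beta(\theta-L)$, so $(c-L)\omega\le|\delta|/\beta$.

Now take a link of $E^+$. If $L>m$, then $\gamma\le L-\mu/2\le L/2+(L-\mu)$, and (3) follows from $\Delta f\le X$.

If $L\le m$, then $g|\Delta y|\ge(m-\ell)-(m-L)\ge g\Delta f$. So $|\Delta y|\ge\Delta f$ and $X\ge2\Delta f$, and (3) holds provided that $\gamma\le2L-\theta$. From $FG\ge fg\ge\mu+m-2L$ we get
$$m-\max(L,M)\le\beta(\min(L,M)-\theta).$$
If $L\le M$ or $\beta\ge1$, this yields $|\delta|\le\beta(L-\theta)$, and the second bound in (7) suffices. Otherwise it yields $m\le2L-\theta$, and the first bound suffices. $\diamond$

### D. Proof of Proposition V.2

Put $H=21/\beta$, $\Gamma=8H+47/2$ and $S=43/(2\Gamma)$. For small $\varepsilon>0$, prescribe the following altruistic profile, which also fixes the demands.

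| Link | $X$ | $Y$ | $L$ | $G$ |
|---|---|---|---|---|
| $e_0$ | $1$ | $9$ | $\varepsilon$ | $H$ |
| $e_1$ | $1$ | $4$ | $\varepsilon$ | $1/2$ |
| $e_2$ | $0$ | $5$ | $1+\varepsilon$ | $1/5$ |
| $e_3$ | $S\varepsilon$ | $(1-S)\varepsilon$ | $H+2\varepsilon$ | $\Gamma/\varepsilon$ |

User 2 has marginal cost $9H+2+2\varepsilon$ on all three routes. The altruist has marginal cost $(1+9\beta)H+\frac12+2\beta+2\varepsilon$ on the routes through $e_1$ and $e_3$, and $\frac12-\beta$ more on the route through $e_2$. So this is an equilibrium, and $J^{AL}=O(\varepsilon)$.

For the selfish profile, put $\gamma=8H+23$ and $\sigma=41/(15\gamma)$. Subscripts now denote links. Take the loads
$$f_0=10+2\varepsilon^2,\qquad f_1=f_2=5+\varepsilon^2,\qquad f_3=\varepsilon-2\varepsilon^2.$$
Let user 1 send $1/3$ through $e_2$, $\sigma\varepsilon$ through $e_3$, and the rest through $e_1$. User 2 supplies the remaining load. Define provisional derivatives
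$$\bar g_0=H+1,\qquad\bar g_1=13/5,\qquad\bar g_2=11/5,\qquad\bar g_3=\gamma/\varepsilon,$$
and set $\ell_i=L_i+(f_i-F_i)(\bar g_i+G_i)/2$.

Indifference of both users among the three routes is a system of four linear equations in $(g_0,g_1,g_2,\varepsilon g_3)$. Its coefficients converge as $\varepsilon\to0$. In the limit, the flows on $e_0,e_1,e_2$ are $(1,9)$, $(\frac23,\frac{13}3)$ and $(\frac13,\frac{14}3)$. The provisional values solve the limit system: every route has marginal cost $H+41/15$ for user 1 and $9H+304/15$ for user 2.

The limit system is block triangular. It is nonsingular because $(\frac23,\frac{13}3)$ is not proportional to $(\frac13,\frac{14}3)$, and $(1,9)$ is not proportional to $(\sigma,1-\sigma)$. For small $\varepsilon$ there is therefore an exact solution close to the provisional values.

For $i=0,1,2$ we have $f_i>F_i$ and $\bar g_i>G_i$, while $f_3<F_3$ and $\gamma<\Gamma$. Hence Lemma III.1 provides the latencies. The selfish equilibrium is unique by Lemma III.2, and $J^{SE}\ge\ell_2/3>1/3$. $\diamond$

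### E. Proof of Proposition VI.1

Choose $h>2$ so large that
$$u=\beta h+\beta'(n-2)(h-2)-3>0.$$
Then choose, in this order, $\mu>h+3$, a large $m$, and a small $\eta>0$. Prescribe $m_2=m$ and $M_2=m+\eta$, and for $j\ge3$ prescribe $m_j=h-1$ and $M_j=h-2$. Fix $K$ by $\psi(0)=\mu-3-\eta$, so that $\psi(h)=\mu+u-\eta$. The link data are as follows, with $\xi,w,W$ to be chosen.

| Link | $\ell$ | $L$ | $g$ | $G$ |
|---|---|---|---|---|
| $e_1$ | $1$ | $0$ | $1$ | $1$ |
| $e_2$ | $h-\xi$ | $h$ | $1/w$ | $1/W$ |
| $e_3$ | $m$ | $m+\eta/2$ | $\frac{\eta}{2-2\eta}$ | $\frac{\eta}{2-2\eta}$ |

Define both profiles by (1), so that they satisfy the equilibrium conditions. It remains to make each user's demand the same in both, and to verify the hypothesis of Lemma III.1.

For $\xi<1$, each user $j\ge3$ sends $h-2$ on $e_1$ in both profiles and nothing elsewhere. On $e_1$ we have $\Delta x=-2-\eta$ and $\Delta y=1+\eta$, so $\Delta f=\Delta\ell=-1$. Since $\beta<1$ and $m$ is large, user 1 never uses $e_3$. There $\Delta y=\Delta f=1-\eta$ and $\Delta\ell=g\Delta f$.

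The demands therefore agree if $\Delta x=2+\eta$ and $\Delta y=-2$ on $e_2$, that is, if
$$
\begin{aligned}
(\mu-h+u-\eta)W-(\mu-h+\xi)w&=2+\eta,\\
(m-h+\xi)w-(m-h+\eta)W&=2.
\end{aligned}
$$
At $\eta=\xi=0$ this system is nonsingular, with solution
$$W_0=\frac2u\Big(1+\frac{\mu-h}{m-h}\Big),\qquad w_0=W_0+\frac2{m-h}.$$
Put $\xi=\frac\eta2(1/w_0+1/W_0)$. For small $\eta$, the exact solution satisfies $\eta/w<\xi<\eta/W$, which is the required condition on $e_2$.

Finally, add $\eta$ to all the prescribed latency values to make them positive. This does not affect the equilibria. As $\eta\to0$,
$$\frac{J^{SE}}{J^{AL}}\to\frac{\mu-1+h(\mu-h)w_0}{h(\mu-h+u)W_0}.$$
Letting $m\to\infty$ and then $\mu\to\infty$ gives $1+u/(2h)$. Letting $h\to\infty$ gives the claim. $\diamond$

### F. Proof of Proposition VI.2

The case $n=1$ is trivial, and $n=2$ is covered by Proposition V.1. Assume that $k=n-1\ge2$ and $J^{AL}<J^{SE}$. Put $Q(z)=\sum_j(M_j-z)^+$, so that $\psi=K-\beta Q$.

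**Case 1: $\beta\ge1$.** Let $R$ be the total demand and $C=\sum_eFL$. Any link with $X>0$ shows that $K>L+Q(L)\ge\max_jM_j$. Hence every link with $F>0$ has $L<K$, and $\xi(L)=Q(L)/(K-L)$ is nonincreasing. By (1), the altruist's share
$$\frac XF=\frac{(1-\beta\xi)^+}{(1-\beta\xi)^++\xi}$$
is nondecreasing in $L$. Chebyshev's sum inequality gives $J^{AL}\ge r_1C/R$.

Let user $i$ have the largest demand, and let $J_i$ be his selfish cost. By (1), he has the largest marginal cost, and the ratio of user 1's selfish flow to his is nonincreasing in $\ell$. So $J^{SE}/r_1\le J_i/r_i$.

User $i$ could reroute his demand by sending at most $(F_e-f_e+x^i_e)^+$ on each link $e$, since these amounts sum to at least $r_i$. Every link he then uses has load at most $F_e$, so $J_i\le C$. Since $r_i\ge R/n$, we get $J^{SE}\le nr_1C/R\le nJ^{AL}$.

**Case 2: $\beta<1$.** Let $S=\Delta x$ on $E^+$ and $S=\Delta f$ on $E^-$. By Lemma IV.1(a), $\sum_eS=-\sum_{E^+}\Delta y\ge0$.

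Let $c$ be the minimum of $\theta$ and the latencies $L$ of those links of $E^-$ that satisfy $Xg>(\mu-L)^+$. Summing over links, it suffices to prove that
$$\Phi=nXL-x\ell-c\Delta x-(\mu+c)S\ge0$$
on every link.

*Links of $E^+$.* If $\Delta x\le0$, then $XL-x\ell\ge\ell\Delta x\ge\mu\Delta x$, so $\Phi\ge0$. If $\Delta x>0$, then $L>c$ and
$$\Phi\ge kXL-(\mu-L+2c)\Delta x.$$
This is nonnegative when $L\ge\mu$, since $k\ge2$. When $L<\mu$, Lemma IV.1(d) applies with $u\le kL$ and gives
$$(\mu-L+2c)\Delta x\le X\,\frac{(\mu-L)u+2cu}{\mu-L+u}\le X\max(u,2c)\le kXL.$$

*Links of $E^-$.* By (1) and (2), $x|\Delta\ell|\le(\mu-\ell)^+|\Delta f|$. Hence
$$\Phi\ge kXL+(L-c)\Delta x+\big(c+\min(\ell,\mu)\big)|\Delta f|.\tag{8}$$
If $L<c$, then $Xg\le\mu-L\le xg+|\Delta\ell|$, so $\Delta x\le|\Delta f|$ and $\Phi\ge0$. If $L\ge c$ and $\Delta x\ge0$, then $\Phi\ge0$ as well.

There remain links with $L\ge c$ and $\Delta x<0$. They have $L<\theta$ and $L\le\ell<\mu$. By (8), it suffices to show that
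$$nX\ge x-|\Delta f|.\tag{9}$$
Define
$$p(z)=(\mu-z)^++\sum_j(m_j-z)^+,\qquad P(z)=\varphi(z)^++Q(z),$$
so that $fg=p(\ell)$ and $FG=P(L)$ on every link.

Since $c<\theta$, some link of $E^-$, marked by the subscript $0$, has $L_0=c$ and $X_0g_0>\mu-c$. Therefore
$$\frac{\varphi(c)}{P(c)}=\frac{X_0}{F_0}\ge\frac{\mu-c}{f_0g_0}\ge\frac{\mu-c}{p(c)}.$$
By Lemma IV.1(c), $\kappa\ge P(c)/p(c)>0$ on $[c,\theta]$. On this interval $P(z)=K-z+(1-\beta)Q(z)$, which has slope at most $-1$.

Write $h=L-c$ and $q=p(\ell)$. Since $P(L)\le q$,
$$\frac{P(c)}{P(L)}\ge\frac{q+h}{q},\qquad p(c)\le q+nh+n|\Delta\ell|.$$
It follows that
$$\frac XF=\frac{\kappa(L)(\mu-L)}{P(L)}\ge\frac{(\mu-\ell+|\Delta\ell|)(q+h)}{q\,(q+nh+n|\Delta\ell|)}\ge\frac{\mu-\ell}{nq}=\frac{x}{nf}.$$
The last inequality uses $q\ge\mu-\ell$. Thus $nX\ge xF/f\ge x-|\Delta f|$, which is (9). $\diamond$

### G. Proof of Proposition VI.3

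Links of zero latency can be ignored. Each user can adopt the flow of any other, so we may test his optimality condition against it. For two selfish users, adding the two conditions gives $\sum_eG(Y_i-Y_j)^2\le0$. So all selfish users have the same flow $Y_2$.

Put $B=\sum_j\beta_j$, $d=X-Y_2$, $D=\sum_eLd$ and $W=\sum_eGY_2d$. The conditions of users 2 and 1 give
$$D+W\ge0,\qquad D+\sum_eGd^2+(1+B)W\le0.$$
Hence $\sum_eGd^2\le BD$. If $B=0$ then $d=0$, and otherwise $D\ge0$. In either case $J^{AL}\ge C(F)/n$, where $C$ denotes the total cost.

The case $B=0$ shows that at a selfish equilibrium every user sends $f/n$. As in [14], $f$ then minimizes the convex function
$$\sum_e\Big[f_eT_e(f_e)+(n-1)\int_0^{f_e}T_e\Big],$$
which lies between $C$ and $nC$. Therefore $J^{SE}=C(f)/n\le C(F)\le nJ^{AL}$. $\diamond$

### H. Proof of Lemma VII.1

Let $\pi=(s,t)$, and let $\mathcal C$ be a maximal chain from $s$ to $t$ contained in $\mathcal N_\pi$. Write $v\preceq u$ if $\mathcal C$ has a path from $v$ to $u$. Some route uses a link outside $\mathcal C$. An *ear* is a subpath of this route that has its ends in $\mathcal C$, and no link or inner node in $\mathcal C$.

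We claim that some ear runs from a node $u$ to a node $v\not\preceq u$. Consider the first ear, and suppose that it has $v\preceq u$. The route has not visited $v$ before, but it has visited every joint up to $u$. So $v$ is an inner node of a bundle whose final joint $w$ has already been visited. The rest of the route leads from $v$ to $t$ and avoids $w$. It must contain an ear from a node before $w$ to a node after $w$, which proves the claim.

Fix an ear as in the claim.

Suppose first that $u$ is an inner node of a lane $Z$. Keep the ear, $Z$, a second lane $Z'$ of the same bundle, and one lane of every other bundle, choosing the lanes so that $v$ is kept. This subgraph has three routes. Let $e_0$ be the first link of $Z$, $e_1$ the link of $Z$ leaving $u$, $e_2$ the first link of the ear, and $e_3$ the first link of $Z'$. If instead $v$ is an inner node, argue in the same way with all directions reversed.

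Otherwise $u$ and $v$ are joints. If no wide bundle lies between them, or if they are the ends of a single bundle, then the ear extends $\mathcal C$ to a larger chain. So between them lie a wide bundle and at least one further bundle. Keep the ear, two lanes of the wide bundle, and one lane of every other bundle. Take $e_1,e_2$ on the two lanes, $e_0$ on the kept lane of the further bundle, and $e_3$ on the ear. $\diamond$

### I. Proof of Lemma VII.2

Suppose there is no trap. Let a wide bundle $\mathcal B$ of $\pi$ share a link $e$ with a bundle $\mathcal B'$ of another pair $\pi'$. We show that $\mathcal B=\mathcal B'$.

Since $e$ gives no trap, $\mathcal B'$ is wide and has a lane $Z$ contained in $\mathcal N_\pi$. Take a link $e'$ of $Z$, and let $\mathcal B_0$ be the bundle of $\pi$ containing it. The absence of traps at $e'$, with the roles of the pairs exchanged, shows that $\mathcal B_0$ is wide. With the original roles, it then shows that $\mathcal B'$ has a second lane contained in $\mathcal N_\pi$.

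In a chain, two distinct paths with the same ends and no common inner node are lanes of one bundle. Hence $\mathcal B_0$ and $\mathcal B'$ have the same ends and the common lane $Z$.

Let $Z_1$ be any other lane of $\mathcal B_0$, and form $U$ from the lanes $Z_1$ and $Z$. Some lane of $\mathcal B'$ other than $Z$ lies in $U$, and it can only be $Z_1$. So $\mathcal B_0\subseteq\mathcal B'$, and by symmetry the two are equal. Since this bundle contains $e$, it is $\mathcal B$. $\diamond$

### J. Proof of Theorem VII.1

*Upper bounds.* In an aligned network, the links outside wide bundles carry fixed flows. Each user chooses his splits in his wide bundles independently, and costs add over bundles. So the game decomposes into games on parallel links, one for each wide bundle, with the lanes as links.

If a bundle has a lane of zero latency, the selfish cost in that bundle is zero. In the other bundles, apply Proposition IV.1, V.1 or VI.2. Summing gives all the upper bounds.

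*Lower bounds.* To *block* a link, we give it latency $\Lambda+f_e$, where $\Lambda$ exceeds every marginal cost that can arise on an unblocked route. A user who has an unblocked route then never uses a blocked link.

In an aligned network of width at least three, give all users a pair that crosses a bundle with at least three lanes. Put the latencies of Proposition VI.1 on one link in each of three lanes, block the other lanes, and give all remaining links zero latency. This proves the lower bounds in the second row.

Suppose that some $\mathcal N_\pi$ is not a chain. Put the latencies of Proposition V.2 on the four links of Lemma VII.1. Give the other links of that subgraph zero latency, and block all the rest. The gain is then unbounded with two users. For a single terminal pair, this completes the proof.

In the remaining case, Lemma VII.2 gives a trap. Assign users 1 and 2 to $\pi$ and user 3 to $\pi'$. Choose a link $e_1\in Z_1$, and choose a route $\rho$ of $\pi'$ that uses $Z'$ in $\mathcal B'$. In each other bundle, $\rho$ uses a lane contained in $U\setminus\{e_1\}$ if there is one, otherwise a lane contained in $U$ if there is one, and otherwise any lane.

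Give $e_1,e_2$ the latencies of Section III, with the traffic of user 3 placed on $\rho$. Give the rest of $U$ zero latency. Give the links of $\rho\setminus U$ latency $\Lambda+f_e$, and all other links latency $\Lambda'+f_e$, where $\Lambda$ is large and $\Lambda'$ is much larger still.

Users 1 and 2 then use only the two routes in $U$. User 3 can leave $\rho$ only in a bundle other than $\mathcal B'$ that has two lanes in $U$. In such a bundle $\rho$ has zero latency, so he avoids $e_1$ there. In every best response he therefore sends all his demand through $e_2$, and sends through $e_1$ the same amount as he does on $\rho$. The game reduces to the example of Section III, whose gain is unbounded for each fixed $\beta>0$. $\diamond$
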